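# An elementary proof of global convergence for a regularization semismooth Newton method for $P_0$-NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pan showed that, for a complementarity problem with a continuously differentiable $P_0$-function and a nonempty bounded solution set, their regularization semismooth Newton method generates a bounded sequence whose accumulation points are solutions. The proofs known to us rest on the mountain pass theorem or on degree theory. We give a short proof that needs neither. If a late iterate lay outside a large sphere, the regularized merit function would have a local minimizer on each side of that sphere, whereas it has at most one. The proof covers every generalized Fischer–Burmeister function $\phi_p$, $p>1$, and all admissible parameters. As complements, we reprove their theorem for monotone problems and correct their theorem on the local rate.

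*Keywords:* Nonlinear complementarity problem (NCP); $P_0$-function; Generalized Fischer–Burmeister function; Regularization; Global convergence

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

A common approach rewrites (1) as a system of equations and applies the nonsmooth Newton method of [12]. Here the system is built from the generalized Fischer–Burmeister function [1,6]

$$\phi_p(a,b):=\|(a,b)\|_p-(a+b),\qquad 1<p<\infty,$$

and the Tikhonov regularization $F_\varepsilon(x):=F(x)+\varepsilon x$. For $z=(\varepsilon,x)\in\mathbb R^{n+1}$, put $u_i(z):=(x_i,F_{\varepsilon,i}(x))^{\mathrm T}$ and

$$\Phi_p(z):=\big(\phi_p(u_i(z))\big)_{i=1}^n,\qquad H_p(z):=\begin{pmatrix}\varepsilon\\ \Phi_p(z)\end{pmatrix},\qquad G_p(z):=\tfrac12\|H_p(z)\|^2. \tag{2}$$

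Then $H_p(z)=0$ exactly when $\varepsilon=0$ and $x$ solves (1).

Sun [14] introduced a damped Newton method for this system with $p=2$, and Chen and Pan [2] extended it to all $p>1$. Their main convergence theorem [2, Theorem 4.1] assumes that $F$ is a $P_0$-function and that the solution set is nonempty and bounded. It concludes that the iterates are bounded and that their accumulation points solve $H_p(z)=0$.

The difficult part is boundedness, because the coercivity supplied by the regularization is lost as $\varepsilon\to0$. In [2,14] this part is taken from Facchinei and Kanzow [5, Theorem 5.4], who use the mountain pass theorem. The other route known to us uses degree theory and the stability of weakly univalent maps [7,13]. Both tools appear in Facchinei's study of $P_0$-NCPs [4].

The purpose of this paper is to prove the theorem without either tool. As in the mountain pass argument, we separate a solution from a distant iterate by a sphere on which the merit function is larger than at both points. That argument goes on to find a third critical point by a minimax over paths. We simply minimize on each side of the sphere. The two minimizers solve the same regularized problem, and the definition of a $P_0$-function rules this out at once.

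The principle behind this step is classical: a continuous function with compact level sets and only one local minimizer has connected level sets. See Martin [11] for this circle of ideas, and [15] for recent related work. To our knowledge it has not been used for the present theorem. The other steps are shortened forms of arguments in [2,5,9,14], and we prove them in full. Beyond elementary analysis, we use only the rules for generalized Jacobians stated in Section 2. The proof of the main theorem ends with Theorem 4.1; Theorems 4.2 and 4.3 are complements.

In what follows, $F$ is always continuously differentiable, $F'$ is its Jacobian, and $p\in(1,\infty)$ is fixed. We write $S^*$ for the solution set of (1), $\|\cdot\|$ for the Euclidean norm, and $\mathbb R_+$, $\mathbb R_{++}$ for the nonnegative and positive reals. Minima of vectors are taken componentwise.

## 2. Preliminaries

This section collects the definitions and the elementary facts about $\phi_p$ that we need.

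**Definition 2.1.** The map $F$ is

(a) a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$;

(b) *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y$.

Every monotone map is a $P_0$-function. The next facts are known; for $p=2$, the inequality in (a) is due to Tseng [16].

**Property 2.1.** *Let $c:=2-2^{1/p}\in(0,1)$, $q:=p/(p-1)$ and $\Lambda:=\{(1-\xi,1-\zeta):\|(\xi,\zeta)\|_q\le1\}$.*

(a) *$|\phi_p(a,b)|\ge c\,|\min\{a,b\}|$, and $\phi_p(a,b)=0$ if and only if $\min\{a,b\}=0$.*

(b) *$\Lambda$ is a compact subset of $\mathbb R^2_+\setminus\{0\}$, and $-\partial\phi_p(u)\subseteq\Lambda$ for all $u\in\mathbb R^2$.*

(c) *$\frac12\phi_p^2$ is continuously differentiable, and its gradient at $u$ is $\phi_p(u)w$ for every $w\in\partial\phi_p(u)$.*

**Proof.** (a) By symmetry, let $a\le b$. If $a\le0$, then $\|(a,b)\|_p\ge b$ gives $\phi_p(a,b)\ge|a|$. If $a\ge0$, then $\|(a,b)\|_p\le\|(a,a)\|_p+(b-a)$ gives $\phi_p(a,b)\le-ca$. For $a=0$, the two bounds give $\phi_p(a,b)=0$.

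(b) Subgradients of the $p$-norm lie in the unit ball of the $q$-norm. The points of this ball have coordinates at most $1$, and $(1,1)$ is not among them.

(c) Away from the origin, $\phi_p$ is continuously differentiable, with bounded gradient by (b). As $u\to0$, we have $\phi_p(u)^2=O(\|u\|^2)$ and $\phi_p(u)\nabla\phi_p(u)\to0$. □

We use two standard rules for Clarke's generalized Jacobian [3, Proposition 2.6.2 and Theorem 2.3.10].

- For a locally Lipschitz map $H$, the multifunction $\partial H$ is upper semicontinuous with nonempty compact values. Each row of a matrix in $\partial H(z)$ is a generalized gradient at $z$ of the corresponding component of $H$.
- If $u$ is continuously differentiable and $\phi$ is finite and convex, then $\partial(\phi\circ u)(z)\subseteq u'(z)^{\mathrm T}\partial\phi(u(z))$.

## 3. Properties of $H_p(z)$ and $G_p(z)$

In this section we show that $G_p(\varepsilon,\cdot)$ has bounded level sets and at most one local minimizer when $F$ is a $P_0$-function and $\varepsilon>0$. We then use these two facts to confine approximate solutions.

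By the rules above, every $V\in\partial H_p(z)$ has the form

$$V(z,\lambda):=\begin{pmatrix}1&0\\-Bx&-W\end{pmatrix},\qquad W:=A+B(F'(x)+\varepsilon I). \tag{3}$$

Here $A=\operatorname{diag}(a_i)$, $B=\operatorname{diag}(b_i)$ and $\lambda_i=(a_i,b_i)\in-\partial\phi_p(u_i(z))\subseteq\Lambda$. By Property 2.1(c), $G_p$ is continuously differentiable and

$$\nabla G_p(z)=V^{\mathrm T}H_p(z)\qquad\text{for every }V\in\partial H_p(z). \tag{4}$$

**Proposition 3.1.** *Suppose that $F$ is a $P_0$-function and $\varepsilon>0$. Then $W$ and $V(z,\lambda)$ are nonsingular for all $x\in\mathbb R^n$ and $\lambda\in\Lambda^n$.*

**Proof.** Let $v\ne0$, and apply Definition 2.1(a) to $x+v/k$ and $x$ for $k=1,2,\dots$. Some index $i$ occurs infinitely often, and it satisfies $v_i\ne0$ and $v_i(F'(x)v)_i\ge0$. Hence $v_i(Wv)_i\ge(a_i+\varepsilon b_i)v_i^2>0$, so $Wv\neq0$. □

**Proposition 3.2.** *Suppose that $F$ is a $P_0$-function.*

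(a) *If $\inf_k\varepsilon^k>0$ and $\{G_p(\varepsilon^k,x^k)\}$ is bounded, then $\{x^k\}$ is bounded.*

(b) *For each $\varepsilon>0$, the function $G_p(\varepsilon,\cdot)$ has at most one local minimizer.*

**Proof.** Let $r(\varepsilon,x):=\min\{x,F_\varepsilon(x)\}$. For $\varepsilon>0$ and $x\ne y$, there is an index $i$ with

$$x_i\ne y_i\quad\text{and}\quad |r_i(\varepsilon,x)-r_i(\varepsilon,y)|\ge\min\{1,\varepsilon\}\,|x_i-y_i|. \tag{5}$$

Indeed, take $i$ from Definition 2.1(a), say with $x_i>y_i$. Then $F_i(x)\ge F_i(y)$, so passing from $y$ to $x$ raises both arguments of the minimum by at least $\min\{1,\varepsilon\}(x_i-y_i)$.

(a) By (2) and Property 2.1(a), both $\varepsilon^k$ and $r(\varepsilon^k,x^k)$ are bounded. Suppose that $\{x^k\}$ is unbounded. Along a subsequence, some coordinates of $x^k$ tend to infinity in absolute value and the others are bounded. Replace the former by $0$, and call the result $y^k$. Then $y^k$ and $r(\varepsilon^k,y^k)$ are bounded. Since $x^k$ and $y^k$ differ only in the diverging coordinates, the right side of (5) for this pair tends to infinity. The left side is bounded, a contradiction.

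(b) At a local minimizer $x$, (3) and (4) give $W^{\mathrm T}\Phi_p(\varepsilon,x)=0$. So $\Phi_p(\varepsilon,x)=0$ by Proposition 3.1, that is, $r(\varepsilon,x)=0$. By (5), at most one $x$ satisfies this equation. □

Inequality (5) is a quantitative form of the known fact that the minimum map inherits the $P$-property; see, for example, [8, Lemma 1.1]. The truncation in (a) is the device used in [5] and [2, Proposition 3.5]. The next proposition replaces the topological step of the earlier proofs.

**Proposition 3.3.** *Suppose that $F$ is a $P_0$-function, $x^*\in S^*$, $R>0$, and the sphere $\Sigma:=\{x:\|x-x^*\|=R\}$ contains no solution of (1). If $\varepsilon^k>0$ and $G_p(\varepsilon^k,x^k)\to0$, then $\|x^k-x^*\|<R$ for all large $k$.*

**Proof.** The continuous function $G_p$ is positive on the compact set $[0,1]\times\Sigma$, so its minimum $\mu$ there is positive. Since $\varepsilon^k\to0$ and $G_p(0,x^*)=0$, for every large $k$ the function $f:=G_p(\varepsilon^k,\cdot)$ satisfies

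$$f(x^*)<\mu,\qquad f(x^k)<\mu,\qquad f\ge\mu\ \text{ on }\Sigma.$$

Suppose that $\|x^k-x^*\|\ge R$ for such a $k$. By Proposition 3.2(a), $f$ has compact level sets. It therefore attains a minimum on each of the closed sets

$$\{x:\|x-x^*\|\le R\}\qquad\text{and}\qquad\{x:\|x-x^*\|\ge R\}.$$

Both minimum values are less than $\mu$, so neither is attained on $\Sigma$. Thus $f$ has one local minimizer strictly inside $\Sigma$ and another strictly outside. This contradicts Proposition 3.2(b). □

## 4. Regularization semismooth Newton method

We now state the method of [2,14] and prove its convergence. Fix

$$\bar\varepsilon>0,\qquad \gamma,\delta\in(0,1),\qquad \sigma\in(0,\tfrac12),\qquad t\in[\tfrac12,1],\qquad\text{with }\ \kappa:=1-\gamma\bar\varepsilon>0,$$

and put $\bar z:=(\bar\varepsilon,0)$. (The range of $\sigma$ is misprinted as $(1,1/2)$ in [2].)

**Algorithm 4.1.**

(*Step 0*) Take any $x^0\in\mathbb R^n$. Set $z^0:=(\bar\varepsilon,x^0)$ and $k:=0$.

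(*Step 1*) Stop if $H_p(z^k)=0$. Otherwise set $\beta_k:=\gamma\min\{1,G_p(z^k)^t\}$.

(*Step 2*) Pick any $V_k\in\partial H_p(z^k)$ and solve

$$H_p(z^k)+V_k\Delta z^k=\beta_k\bar z. \tag{6}$$

(*Step 3*) Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

$$G_p(z^k+\alpha\Delta z^k)\le(1-2\sigma\kappa\alpha)\,G_p(z^k). \tag{7}$$

(*Step 4*) Set $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to Step 1.

**Proposition 4.1.** *Suppose that $F$ is a $P_0$-function. Then Algorithm 4.1 generates an infinite sequence $z^k=(\varepsilon^k,x^k)$, and for all $k$,*

$$0<\beta_k\bar\varepsilon\le\varepsilon^k\le\bar\varepsilon, \tag{8}$$

$$\nabla G_p(z^k)^{\mathrm T}\Delta z^k\le-2\kappa\,G_p(z^k). \tag{9}$$

**Proof.** Clearly (8) holds for $k=0$. Assume it for some $k$. Then $\varepsilon^k>0$, so the algorithm does not stop, and (6) is solvable by Proposition 3.1. Since $\beta_k\le\gamma G_p(z^k)^{1/2}$ and $\varepsilon^k\le2G_p(z^k)^{1/2}$, equations (4) and (6) give

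$$\nabla G_p(z^k)^{\mathrm T}\Delta z^k=\beta_k\bar\varepsilon\varepsilon^k-2G_p(z^k)\le-2\kappa\,G_p(z^k).$$

As $\sigma<1$, (7) holds for all small $\alpha>0$, so $z^{k+1}$ is defined. By the first row of (6),

$$\varepsilon^{k+1}=(1-\alpha_k)\varepsilon^k+\alpha_k\beta_k\bar\varepsilon\in[\beta_k\bar\varepsilon,\varepsilon^k]. \tag{10}$$

Also $0<G_p(z^{k+1})\le G_p(z^k)$, so $0<\beta_{k+1}\le\beta_k$. Hence (8) holds for $k+1$. □

The main theorem follows. It contains [2, Theorem 4.1].

**Theorem 4.1.** *Suppose that $F$ is a $P_0$-function, and let $\{z^k\}$ be generated by Algorithm 4.1. Then $G_p(z^k)\to0$, so every accumulation point of $\{z^k\}$ solves $H_p(z)=0$. If $S^*$ is nonempty and bounded, then $\{z^k\}$ is bounded.*

**Proof.** By (7), $G_p(z^k)$ decreases to a limit $g\ge0$. Suppose that $g>0$. Then (8) gives $\varepsilon^k\ge\gamma\bar\varepsilon\min\{1,g^t\}>0$. By Proposition 3.2(a), the iterates lie in a compact set $K\subset\mathbb R_{++}\times\mathbb R^n$. The matrix $V(z,\lambda)$ is continuous and nonsingular on the compact set $K\times\Lambda^n$, so $\{V_k^{-1}\}$ and $\{\Delta z^k\}$ are bounded.

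Since $\nabla G_p$ is uniformly continuous on bounded sets, there is an $\bar\alpha\in(0,1]$ such that, for all $k$ and all $\alpha\in[0,\bar\alpha]$,

$$G_p(z^k+\alpha\Delta z^k)\le G_p(z^k)+\alpha\nabla G_p(z^k)^{\mathrm T}\Delta z^k+2(1-\sigma)\kappa g\alpha.$$

By (9) and $g\le G_p(z^k)$, every such $\alpha$ satisfies (7). Thus $\alpha_k\ge\delta\bar\alpha$, and

$$G_p(z^{k+1})\le(1-2\sigma\kappa\delta\bar\alpha)\,G_p(z^k)\qquad\text{for all }k.$$

This contradicts $g>0$. Hence $G_p(z^k)\to0$.

If $S^*$ is nonempty and bounded, take $x^*\in S^*$ and $R>\sup_{x\in S^*}\|x-x^*\|$. Proposition 3.3 gives $\|x^k-x^*\|<R$ for all large $k$. Together with (8), this shows that $\{z^k\}$ is bounded. □

We turn to the two companion results of [2]. The first is [2, Theorem 4.2], which for $p=2$ is due to Sun [14].

**Theorem 4.2.** *Suppose that $F$ is monotone and $t=\frac12$. If $\{z^k\}$ is bounded, then $S^*\ne\emptyset$. Conversely, if $S^*\ne\emptyset$ and $F$ is Lipschitz continuous, then $\{z^k\}$ is bounded and its accumulation points solve $H_p(z)=0$.*

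**Proof.** By Theorem 4.1, only the boundedness in the converse needs proof. Let $x^*\in S^*$, and let $L$ be a Lipschitz constant of $F$. Take $k$ so large that $G_p(z^k)\le1$, and write $(\varepsilon,x)=z^k$, $r=r(\varepsilon,x)$ and $d=x-x^*$. By (8) and Property 2.1(a), $\|r\|\le C\varepsilon$ with $C:=\sqrt2/(c\gamma\bar\varepsilon)$.

The vectors $x-r$ and $F_\varepsilon(x)-r$ are nonnegative and orthogonal, as are $x^*$ and $F(x^*)$. Therefore

$$\langle d-r,\ F(x)-F(x^*)+\varepsilon x-r\rangle\le0.$$

Expanding and using monotonicity, we get

$$\varepsilon\langle d,x\rangle\le\langle r,\ d+F(x)-F(x^*)+\varepsilon x\rangle\le C\varepsilon\big((1+L)\|d\|+\bar\varepsilon\|x\|\big).$$

Division by $\varepsilon$ gives $\|x\|^2\le C'(1+\|x\|)$, with $C'$ independent of $k$. □

**Remark 4.1.** The local result [2, Theorem 4.3] needs correction. For all $t\in[\frac12,1]$, it asserts $\varepsilon^{k+1}=o(\varepsilon^k)$, and also $\varepsilon^{k+1}=O((\varepsilon^k)^2)$ when $F'$ is locally Lipschitz. However, (10) gives, for large $k$,

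$$\varepsilon^{k+1}\ge\beta_k\bar\varepsilon\ge2^{-t}\gamma\bar\varepsilon\,(\varepsilon^k)^{2t}.$$

So the first assertion fails for $t=\frac12$, and the second fails for $t<1$. Moreover, the quadratic rate in [2] relies on strong semismoothness of $\phi_p$. This fails at $(1,0)$ when $p<2$, because

$$\phi_p(1,b)-\phi_p(1,0)-b\,\partial_b\phi_p(1,b)=(1+|b|^p)^{1/p-1}-1\sim-(1-1/p)|b|^p\qquad(b\to0).$$

The following version, proved along the lines of [12,14], gives the quadratic rate when $t=1$ and $p\ge2$.

**Theorem 4.3.** *Suppose that $F$ is a $P_0$-function, $z^*=(0,x^*)$ is an accumulation point of $\{z^k\}$, and all $V\in\partial H_p(z^*)$ are nonsingular. Then $z^k\to z^*$. If $t>\frac12$, then*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad\varepsilon^{k+1}=o(\varepsilon^k).$$

*If, in addition, $F'$ is Lipschitz near $x^*$, then with $\rho:=\min\{p,2t\}$,*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^\rho),\qquad\varepsilon^{k+1}=O((\varepsilon^k)^\rho).$$

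**Proof.** By Theorem 4.1, $H_p(z^*)=0$. For $z$ near $z^*$ and $V\in\partial H_p(z)$, put $e:=\|z-z^*\|$ and $E:=H_p(z)-V(z-z^*)$. We claim that

$$E=o(e),\qquad\text{and}\qquad E=O(e^{\min\{p,2\}})\ \text{ if $F'$ is Lipschitz near $x^*$}. \tag{11}$$

The first entry of $E$ is zero. Positive homogeneity gives $\phi_p(u_i(z))=-\langle\lambda_i,u_i(z)\rangle$, so the entry belonging to $u_i$ is

$$-\langle\lambda_i,\ u_i(z)+u_i'(z)(z^*-z)\rangle=-\langle\lambda_i,u_i(z^*)\rangle+o(e),$$

with $O(e^2)$ in place of $o(e)$ in the Lipschitz case. If $u_i(z^*)\ne0$, we may assume by the symmetry of $\phi_p$ that $u_i(z^*)=(s,0)$ with $s>0$. Then $u_i(z)=(a,b)$ with $a\to s$ and $b=O(e)$, and

$$\langle\lambda_i,u_i(z^*)\rangle=s\big[1-(1+|b/a|^p)^{1/p-1}\big]=O(e^p).$$

This proves (11).

By upper semicontinuity, the matrices $V$ have uniformly bounded inverses for $z$ near $z^*$. So (11) gives $e=O(\|H_p(z)\|)$, while local Lipschitz continuity gives $\|H_p(z)\|=O(e)$. In particular, $x^*$ is an isolated solution. Proposition 3.3 then applies with arbitrarily small $R$, and $z^k\to z^*$.

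Let $t>\frac12$, and write $e_k,E_k$ for $e,E$ at $(z^k,V_k)$. By (6),

$$z^k+\Delta z^k-z^*=V_k^{-1}(\beta_k\bar z-E_k),\qquad\beta_k=O(e_k^{2t}).$$

The right side of the first equation is $o(e_k)$, and $O(e_k^\rho)$ in the Lipschitz case. Thus $G_p(z^k+\Delta z^k)=o(G_p(z^k))$. Since $2\sigma\kappa<1$, we get $\alpha_k=1$ for large $k$, which gives the rates for $z^k$. Finally, for large $k$, (10) gives $\varepsilon^{k+1}=\gamma\bar\varepsilon\,G_p(z^k)^t$. This is comparable to $e_k^{2t}$, and the rates for $\varepsilon^k$ follow. □

## 5. Conclusions

We have proved the global convergence theorem of Chen and Pan under its original hypotheses: a continuously differentiable $P_0$-function and a nonempty bounded solution set. The mountain pass theorem and degree theory are both replaced by minimizing the merit function on the two sides of a sphere. With a large sphere, this bounds the iterates. With a small sphere, it shows that the whole sequence converges to an isolated solution whenever there is one. The argument uses the algorithm only through $\varepsilon^k>0$ and $G_p(z^k)\to0$, so it applies to any method with these two properties.
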